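# An Integral Test for Finite-Time P+d Teleoperation of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which springs and dampers stop a bilateral teleoperator in finite time. We consider delay-free, gravity-compensated Euler-Lagrange robots in free motion, under state or output feedback. The springs share a growth profile $\varphi$, each damper has a profile $\psi$, and profiles obey two-sided power bounds. The closed loop is globally finite-time stable if $\int_0 dv/\psi(v)$ and $\int_0 dx/\psi^{-1}(\varphi(x))$ converge for one of the dampers. Under a non-oscillation assumption, satisfied by all products of powers and logarithms, we obtain a necessary and sufficient test and the exact order of the settling time at small energies. In that class, a spring $x\ln^2(1/x)$ never suffices, while $x\ln^{2+2\eta}(1/x)$ does for every $\eta>0$. An example shows that the assumption cannot be dropped.

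## I. Introduction

A proportional-plus-damping (P+d) controller joins the local and remote robots of a teleoperator with a virtual spring and removes energy through virtual dampers. Passivity gives asymptotic convergence for a wide range of such elements [2]. It does not indicate which of them give finite-time (FT) convergence.

Torres, Aldana, Nuño and Cruz-Zavala [1] obtain FT convergence with four controllers, **C1**–**C4**, which cover state feedback, output feedback and bounded torques. Near the origin, all four use springs with an exponent $p_{\mathcal U}\in(0,1)$ and dampers with the exponent $p_{\mathcal F}=2p_{\mathcal U}/(1+p_{\mathcal U})$. The authors point out that an FT controller cannot be differentiable, and their Remark 9 allows other designs that have a homogeneous approximation of negative degree. This leaves open how large the family of FT designs is, and how close to Lipschitz its members can be.

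Homogeneity also underlies the earlier FT regulators for robots [3]–[5]. For scalar first-order equations, an Osgood-type integral decides FT convergence [6], [7]. For the double integrator, power laws outside the homogeneous relation are treated in [7] and, more completely, by Zavala-Río, Sanchez and Zamora-Gómez [8]. The latter is the work closest to ours, and we claim no novelty for scalar power laws. Further sufficient conditions for inertial dynamics appear in [9]. A difficulty for necessary conditions is that a damped oscillator can have both fast and slow solutions [10]–[12].

We give a test that needs neither homogeneity nor power laws and holds for any number of joints with configuration-dependent inertia. For a spring $\varphi$ and a damper $\psi$, it reads

$$
\int_0^1\frac{dv}{\psi(v)}<\infty,\qquad \int_0^1\frac{dx}{\psi^{-1}(\varphi(x))}<\infty. \tag{1}
$$

The first condition says that the system without its spring, $\dot v=-\psi(v)$, stops in finite time. The second says the same of the system without its mass, $\psi(\dot x)=-\varphi(x)$. For the controllers of Section III, without delays and with exact gravity compensation, we contribute:

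1. A global settling-time bound, which shows that (1) is sufficient even if only one robot is damped.
2. A matching lower bound at small energies under a non-oscillation assumption, **A3**. This makes the test exact.
3. The resulting limit on smoothness under **A3**: FT convergence fails if the spring is $O(x\ln^2(1/x))$ or all dampers are $O(v\ln(1/v))$. Both logarithmic exponents are sharp.
4. An FT teleoperator that violates (1), which shows that **A3** cannot be omitted.

The upper bound adapts the multiplier method for nonlinearly damped waves [13], [14]. The lower bound follows the idea of separating slow from fast solutions [10]–[12].

Sections II and III set up the notation and the controllers. Section IV proves the test, Section V comments on it, Section VI gives the examples, and Section VII concludes.

## II. Preliminaries

The index $i\in\{l,r\}$ labels the robots. We write $A\lesssim B$ if $A\le cB$ for a constant $c$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the robots, the controller and a fixed upper bound $E_0$ on the energy. They never depend on the solution.

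*Definition 1:* A *profile* is an increasing homeomorphism $g$ of $[0,\infty)$ for which there are $c,\mu,\nu>0$ such that

$$
c^{-1}\delta^{\nu}\le \frac{g(\delta s)}{g(s)}\le c\,\delta^{\mu},\qquad s>0,\quad 0<\delta\le1. \tag{2}
$$

◁

For $p>0$ and $\alpha\in\mathbb R$, the function $s^p\ln^\alpha(1/s)$ agrees with a profile near zero. The next property follows from (2).

*Property (**P1**):* Inverses, sums, products, compositions and minima of profiles are profiles. Every profile satisfies $g(cs)\asymp g(s)$ for fixed $c>0$, and $\int_0^h g(s)\,ds/s\asymp g(h)$. ◁

*Definition 2:* A continuous map $\mathbf d:\mathbb R^n\to\mathbb R^n$ *has profile* $g$ if, on every bounded set,

$$
\mathbf z^\top\mathbf d(\mathbf z)\gtrsim\|\mathbf z\|g(\|\mathbf z\|),\qquad \|\mathbf d(\mathbf z)\|\lesssim g(\|\mathbf z\|).
$$

◁

Such a map satisfies $\|\mathbf d(\mathbf z)\|\asymp g(\|\mathbf z\|)$ on bounded sets. If $\mathbf d=\nabla\mathcal U$ and $\mathcal U(\mathbf 0)=0$, integration along rays gives $\mathcal U(\mathbf z)\asymp\|\mathbf z\|g(\|\mathbf z\|)$ there. The odd extension of $g$, applied element-wise, has profile $g$. Positive diagonal gains and saturation do not change this.

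Given a spring profile $\varphi$, we attach to each energy $h$ a speed $V$, a displacement $X$ and a force $F$, defined by

$$
V^2=XF=h,\qquad F=\varphi(X). \tag{3}
$$

All three are profiles as functions of $h$.

*Lemma 1:* For every profile $\psi$,

$$
\int_0^E\frac{dh}{V\psi(V)}=2\int_0^{\sqrt E}\frac{dv}{\psi(v)},\qquad
\int_0^E\frac{dh}{F\psi^{-1}(F)}\asymp\int_0^{X(E)}\frac{dx}{\psi^{-1}(\varphi(x))},
$$

$$
\int_0^E\frac{dh}{VF}\asymp\int_0^{X(E)}\frac{dx}{\sqrt{x\varphi(x)}}.
$$

The last two relations also hold on each block $\{h:x/2\le X(h)\le x\}$. ◁

**Proof.** The equality is the substitution $h=v^2$. Across a block, $h$ changes by a factor between $2$ and a constant. Both sides of the second relation are therefore of order $x/\psi^{-1}(\varphi(x))$ on that block, and both sides of the third are of order $x/\sqrt{x\varphi(x)}$. Summing over blocks gives the claim. □

## III. System Dynamics and Controller Family

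The robots obey

$$
\mathbf M_i(\mathbf q_i)\ddot{\mathbf q}_i+\mathbf C_i(\mathbf q_i,\dot{\mathbf q}_i)\dot{\mathbf q}_i+\nabla\,{}^s\mathcal U_i(\mathbf q_i)=\boldsymbol\tau_i+\mathbf f_i ,
$$

where $\mathbf q_i\in\mathbb R^n$, $\mathbf M_i$ is of class $\mathcal C^1$, and $\mathbf C_i$ is built from the Christoffel symbols. We keep the standing hypotheses of [1].

*Assumption (**A1**):* The work $\int_0^t\dot{\mathbf q}_i^\top\mathbf f_i$ of each external force is at most a constant $\kappa_i$. ◁

*Assumption (**A2**):* There are $m_1,m_2>0$ with $m_1\mathbf I\le\mathbf M_i\le m_2\mathbf I$. ◁

*Property (**P2**):* $\dot{\mathbf M}_i=\mathbf C_i+\mathbf C_i^\top$ and $\|\mathbf C_i\dot{\mathbf q}_i\|\le L_c\|\dot{\mathbf q}_i\|^2$. ◁

Since $\mathbf C_i(\mathbf q,\mathbf x)\mathbf y$ is symmetric and bilinear in $(\mathbf x,\mathbf y)$, polarization also gives $\|\mathbf C_i\|\lesssim\|\dot{\mathbf q}_i\|$.

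Let $\mathbf e:=\mathbf q_l-\mathbf q_r$. The controllers are $\boldsymbol\tau_i=\nabla\,{}^s\mathcal U_i+\mathbf u_i$, with

$$
\mathbf u_l=-\nabla\mathcal U(\mathbf e)-\mathbf d_l(\mathbf z_l),\qquad
\mathbf u_r=\nabla\mathcal U(\mathbf e)-\mathbf d_r(\mathbf z_r). \tag{4}
$$

Each robot independently uses one of three options.

- *State feedback:* $\mathbf z_i=\dot{\mathbf q}_i$.
- *Output feedback:* $\mathbf z_i=\dot{\boldsymbol\theta}_i$, where $\mathbf d_i(\dot{\boldsymbol\theta}_i)+\nabla\mathcal W_i(\tilde{\boldsymbol\theta}_i)=\mathbf 0$ and $\tilde{\boldsymbol\theta}_i:=\boldsymbol\theta_i-\mathbf q_i$. Here $\mathbf d_i$ is a homeomorphism of $\mathbb R^n$.
- *No damping:* $\mathbf d_i=\mathbf 0$. At most one robot uses this option.

The potentials $\mathcal U$ and $\mathcal W_i$ are of class $\mathcal C^1$, vanish at the origin and are radially unbounded. Their gradients have a common profile $\varphi$. Each damper that is present has its own profile $\psi_i$. Controllers **C1**–**C4** belong to this family, with $\varphi(x)=x^{p_{\mathcal U}}$ and $\psi_i(v)=v^{p_{\mathcal F}}$.

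Set $\mathcal K_i:=\frac12\dot{\mathbf q}_i^\top\mathbf M_i\dot{\mathbf q}_i$ and $\mathcal H:=\mathcal U+\sum_i(\mathcal K_i+\mathcal W_i)$, omitting absent terms. By **P2**,

$$
\dot{\mathcal H}=-\mathcal D+\sum_i\dot{\mathbf q}_i^\top\mathbf f_i,\qquad
\mathcal D:=\mathcal D_l+\mathcal D_r,\qquad \mathcal D_i:=\mathbf z_i^\top\mathbf d_i(\mathbf z_i).
$$

Under **A1**, $\mathcal H(t)\le\mathcal H(0)+\kappa_l+\kappa_r$. Thus every controller (4) keeps the position error and the velocities bounded.

From now on $\mathbf f_i=\mathbf 0$. Solutions exist for all $t\ge0$, and we do not assume that they are unique. Let $T(E,\varepsilon)$ be the supremum, over all solutions with $\mathcal H(0)\le E$, of the first time at which $\mathcal H\le\varepsilon$. Lyapunov stability follows from $\dot{\mathcal H}\le0$. We call the closed loop *globally finite-time stable* (FTS) if $T(E,0)<\infty$ for every $E$.

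Using (3), define for each damped robot

$$
w_i(h):=\min\{V,\psi_i^{-1}(F)\},\qquad R_i(h):=w_i\psi_i(w_i)=\min\{V\psi_i(V),\,F\psi_i^{-1}(F)\}.
$$

Thus $R_i$ is the power scale of a damper whose speed is limited by $V$ and whose force is limited by $F$. Put $R_i:=0$ for an undamped robot and $R:=R_l+R_r$. Then $R$ is a profile, and

$$
R_i\le VF. \tag{5}
$$

## IV. Characterizing Finite-Time Convergence

We compare the slowest solutions with those of the scalar equation $\dot h=-R(h)$.

### A. Upper Bound

**Proposition 1.** Consider any controller (4) and fix $E_0>0$. For $0<E\le E_0$ and $0\le\varepsilon\le E/2$,

$$
T(E,\varepsilon)\lesssim\int_\varepsilon^E\frac{dh}{R(h)}.
$$

◁

**Proof.** We show that if $h/2\le\mathcal H\le h\le E_0$ on an interval of length $L$, then $L\lesssim h/R(h)$. The proposition follows by summing over $h=2^{-j}E$ and using **P1**.

Suppose instead that $LR(h)/h\to\infty$ along a sequence of solutions, levels and intervals. All limits below refer to this sequence, and $\langle\cdot\rangle$ denotes the time average over the interval. After passing to a subsequence and relabeling the robots, we may assume $R_l\ge R/2$. Since $\langle\mathcal D\rangle\le h/L$, relations (3) and (5) give

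$$
\langle\mathcal D\rangle=o(R_l),\qquad XV/L=o(h). \tag{6}
$$

Let $\mathbf y$ denote any of $\mathbf e,\tilde{\boldsymbol\theta}_l,\tilde{\boldsymbol\theta}_r$. On the interval, $\|\dot{\mathbf q}_i\|\lesssim V$, $\|\mathbf y\|\lesssim X$, and all spring forces are $O(F)$.

Call $\dot{\mathbf q}_i$ *negligible* if $\langle\|\dot{\mathbf q}_i\|\rangle=o(V)$, and call $\mathbf y$ *negligible* if $\langle\|\mathbf y\|\rangle=o(X)$. By the preceding bounds and (2), a variable is negligible exactly when its term in $\mathcal H$ has mean $o(h)$. For $\mathbf y$, this is also equivalent to $\langle\varphi(\|\mathbf y\|)\rangle=o(F)$. We prove that every variable is negligible, which contradicts $\mathcal H\ge h/2$.

Two facts are needed. First, for a profile $\psi$, $s\ge0$ and $w,\delta>0$,

$$
s\le\delta w+\frac{s\psi(s)}{\psi(\delta w)},\qquad \psi(s)\le\psi(\delta w)+\frac{s\psi(s)}{\delta w}.
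$$

Average these with $s=\|\mathbf z_i\|$, pass to the limit, and then let $\delta\to0$. By (2), for any sequence of positive numbers $w$,

$$
\langle\mathcal D_i\rangle=o\big(w\psi_i(w)\big)\ \Longrightarrow\ \langle\|\mathbf z_i\|\rangle=o(w),\quad \langle\|\mathbf d_i\|\rangle=o\big(\psi_i(w)\big). \tag{7}
$$

Second, the momentum $\mathbf p_i:=\mathbf M_i\dot{\mathbf q}_i$ satisfies $\dot{\mathbf p}_i=\mathbf u_i+\mathbf C_i^\top\dot{\mathbf q}_i$. Averaging the derivative of $\mathbf y^\top\mathbf p_i$ gives

$$
\big|\langle\dot{\mathbf y}^\top\mathbf p_i+\mathbf y^\top\mathbf u_i\rangle\big|\lesssim XV/L+\langle\|\mathbf y\|\|\dot{\mathbf q}_i\|^2\rangle .
$$

Because $X\le X(E_0)$, it follows from (6) that

$$
\langle\dot{\mathbf y}^\top\mathbf p_i+\mathbf y^\top\mathbf u_i\rangle=o(h)\quad\text{if $\mathbf y$ or $\dot{\mathbf q}_i$ is negligible.} \tag{8}
$$

*Local robot.* From (6) and (7) with $w=w_l$, we get $\langle\|\mathbf z_l\|\rangle=o(V)$ and $\langle\|\mathbf d_l\|\rangle=o(F)$. Under state feedback, $\dot{\mathbf q}_l=\mathbf z_l$ is negligible. Under output feedback, $\nabla\mathcal W_l=-\mathbf d_l$ shows that $\tilde{\boldsymbol\theta}_l$ is negligible and that $\|\mathbf u_l\|\lesssim F$. Then (8) with $\mathbf y=\tilde{\boldsymbol\theta}_l$ gives $\langle(\mathbf z_l-\dot{\mathbf q}_l)^\top\mathbf p_l\rangle=o(h)$, so $\dot{\mathbf q}_l$ is again negligible.

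*Coupling spring.* Apply (8) with $\mathbf y=\mathbf e$ and $i=l$. The means of $\dot{\mathbf e}^\top\mathbf p_l$ and $\mathbf e^\top\mathbf d_l$ are $o(h)$. Hence $\langle\mathbf e^\top\nabla\mathcal U\rangle=o(h)$, and $\mathbf e$ is negligible.

*Remote damper.* Along a subsequence, one of two cases holds.

(a) The damper is present and $\psi_r(V)\ge F$. Then $V\psi_r(V)\ge R_l$ by (5), and (7) with $w=V$ gives $\langle\|\mathbf z_r\|\rangle=o(V)$.

(b) The damper is absent, or $\psi_r(V)<F$. Then $\langle\|\mathbf d_r\|\rangle=o(F)$. Indeed, if the damper is present, (7) applies with $w=\psi_r^{-1}(F)>V$, because $wF\ge R_l$.

*Remote velocity.* In case (a) with state feedback, $\dot{\mathbf q}_r$ is already negligible. In every other case, $\|\mathbf u_r\|\lesssim F$ pointwise. Then (8) with $\mathbf y=\mathbf e$ and $i=r$ gives $\langle(\dot{\mathbf q}_l-\dot{\mathbf q}_r)^\top\mathbf p_r\rangle=o(h)$, so $\dot{\mathbf q}_r$ is negligible.

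*Remote controller state, if present.* In case (b), $\tilde{\boldsymbol\theta}_r$ is negligible because $\nabla\mathcal W_r=-\mathbf d_r$. In case (a), equation (8) with $\mathbf y=\tilde{\boldsymbol\theta}_r$ gives $\langle\tilde{\boldsymbol\theta}_r^\top(\nabla\mathcal U+\nabla\mathcal W_r)\rangle=o(h)$. Since $\mathbf e$ is negligible, so is $\tilde{\boldsymbol\theta}_r$. This completes the contradiction. □

### B. Lower Bound

A *release from rest* is a solution that starts with $\dot{\mathbf q}_i=\mathbf 0$, $\tilde{\boldsymbol\theta}_i=\mathbf 0$ and $\mathbf e\ne\mathbf 0$. To follow such a solution through many energy levels, we require that no damper keeps alternating between strong and weak damping.

*Assumption (**A3**):* For each damped robot, the damping ratio

$$
\zeta_i:=\frac{\psi_i(V)}{F}=\frac{\psi_i\big(\sqrt{X\varphi(X)}\big)}{\varphi(X)}
$$

has a limit in $[0,\infty]$ as $X\to0$. ◁

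By Hardy's theorem that logarithmico-exponential functions are eventually monotone [15], **A3** holds whenever the profiles are given near zero by finite formulas in real powers, exponentials and logarithms.

**Proposition 2.** Consider any controller (4) and a release from rest with energy $E\le E_0$.

A. The time needed to halve the energy is $\gtrsim E/R(E)$. Hence $T(E,E/2)\asymp E/R(E)$.

B. If **A3** holds, there is $E_1>0$ such that $-\dot{\mathcal H}\lesssim R(\mathcal H)$ for all $t\ge0$ whenever $E\le E_1$. Hence

$$
T(E,\varepsilon)\asymp\int_\varepsilon^E\frac{dh}{R(h)},\qquad 0\le\varepsilon\le E/2,\quad E\le E_1. \tag{9}
$$

◁

**Proof.** In this proof, $V$, $X$ and $F$ are evaluated at $\mathcal H(t)>0$. For each damped robot define

$$
\begin{array}{lll}
Y_i:=\mathcal K_i, & G_i(s):=s^2 & \text{(state feedback)},\\
Y_i:=\mathcal W_i, & G_i(s):=\psi_i(s)\,\varphi^{-1}(\psi_i(s)) & \text{(output feedback)}.
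\end{array}
$$

In both cases $G_i$ is a profile, $Y_i\asymp G_i(\|\mathbf z_i\|)$, and $Y_i(0)=0$. The energy bound and direct differentiation give, respectively,

$$
\begin{array}{lll}
\|\mathbf z_i\|\lesssim V, & \dot Y_i=-\mathcal D_i+O(F\|\mathbf z_i\|) & \text{(state feedback)},\\
\|\mathbf z_i\|\lesssim\psi_i^{-1}(F), & \dot Y_i=-\mathcal D_i+O\big(V\psi_i(\|\mathbf z_i\|)\big) & \text{(output feedback)}.
\end{array} \tag{10}
$$

Suppose $\|\mathbf z_i\|\ge c_1w_i(\mathcal H)$, with $c_1$ a large constant. The first column of (10) forces $w_i=\psi_i^{-1}(F)$ under state feedback and $w_i=V$ under output feedback. Since $\mathcal D_i\asymp\|\mathbf z_i\|\psi_i(\|\mathbf z_i\|)$, the second column and (2) then give $\dot Y_i\le-\mathcal D_i/2$.

Let $\Gamma_i(h):=\int_0^hG_i(w_i(s))\,ds/s$, which is of order $G_i(w_i(h))$ by **P1**. For a large enough $c_2$ and some $c_3>0$, we have shown that

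$$
Y_i\ge c_2\Gamma_i(\mathcal H)\ \Longrightarrow\ \dot Y_i\le-c_3R_i(\mathcal H). \tag{11}
$$

Since $\mathcal H\le E$, implication (11) prevents $Y_i$ from crossing the level $c_2\Gamma_i(E)$. Thus $\|\mathbf z_i\|\lesssim w_i(E)$ and $\mathcal D\lesssim R(E)$. Together with Proposition 1, this proves Conclusion A.

For Conclusion B, call a robot *stiff* if it uses state feedback and $\zeta_i\to\infty$, or if it uses output feedback and $\zeta_i\to0$. For a damped robot that is not stiff, **A3** and the first column of (10) already give $\|\mathbf z_i\|\lesssim w_i(\mathcal H)$. For a stiff robot at small energy,

$$
\frac{VF\,\Gamma_i'}{R_i}=
\begin{cases}
\psi_i^{-1}(F)/V & \text{(state feedback)},\\
\varphi^{-1}(\psi_i(V))/X & \text{(output feedback)}.
\end{cases} \tag{12}
$$

By (2), this ratio tends to zero with the energy.

Initially, $Y_i<c_2\Gamma_i(\mathcal H)$ for every stiff robot. Suppose that equality first occurs, for robot $i$, at a time when $\mathcal H>0$. At that time $\|\mathbf z_j\|\lesssim w_j(\mathcal H)$ for every damper $j$, so $\mathcal D\lesssim R(\mathcal H)\le2VF$. By (11) and (12),

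$$
\frac{d}{dt}\big(Y_i-c_2\Gamma_i(\mathcal H)\big)\le-c_3R_i+c_2\Gamma_i'\,\mathcal D<0
$$

if $E_1$ is small enough. This is impossible at a first contact from below. The inequalities therefore persist while $\mathcal H>0$, and $-\dot{\mathcal H}=\mathcal D\lesssim R(\mathcal H)$. Integration and Proposition 1 give (9). □

### C. The Integral Test

**Proposition 3.**

A. A controller (4) is globally FTS if $\int_0^1dh/R(h)<\infty$. This holds, in particular, if one damper satisfies (1).

B. Under **A3**, the condition $\int_0^1dh/R(h)<\infty$ is also necessary. If it fails, no release from rest with small energy ever settles.

C. Under **A3**, if the dampers present share a profile $\psi$, then global FT stability is equivalent to (1). For small $E$,

$$
T(E,0)\asymp\int_0^{\sqrt E}\frac{dv}{\psi(v)}+\int_0^{X(E)}\frac{dx}{\psi^{-1}(\varphi(x))}. \tag{13}
$$

D. Without **A3**, take two controllers with the same profiles $\varphi$ and $\psi$, one using only state feedback and the other only output feedback. They are both globally FTS if and only if (1) holds. ◁

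**Proof.** We have $1/R_i\asymp 1/(V\psi_i(V))+1/(F\psi_i^{-1}(F))$. Conclusions A–C therefore follow from Propositions 1 and 2 and Lemma 1.

In D, sufficiency follows from A. Conversely, (10) gives $-\dot{\mathcal H}\lesssim V\psi(V)$ for the first controller and $-\dot{\mathcal H}\lesssim F\psi^{-1}(F)$ for the second. By Lemma 1, FT convergence of the first requires the first integral in (1) to be finite, and FT convergence of the second requires the second. □

### D. Limits on Springs and Dampers

**Proposition 4.** Consider controllers (4) that satisfy **A3**.

A. For every choice of dampers and all small $E$,

$$
T(E,0)\gtrsim\int_0^{X(E)}\frac{dx}{\sqrt{x\varphi(x)}}. \tag{14}
$$

The damper profile $\psi(v)=F(v^2)$ attains this order. Hence a spring can be completed to an FTS design of this class if and only if the integral in (14) converges.

B. FT stability is impossible if $\varphi(x)\lesssim x\ln^2(1/x)$ near zero. It is also impossible if every damper satisfies $\psi_i(v)\lesssim v\ln(1/v)$ near zero.

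C. Let $\varphi(x)=x^p\ln^\alpha(1/x)$ and $\psi_i(v)=v^{a_i}\ln^{\beta_i}(1/v)$ near zero, with $p,a_i>0$. The closed loop is globally FTS if and only if some damped robot satisfies both of the following:

- $a_i<1$, or $a_i=1$ and $\beta_i>1$;
- $p<a_i$, or $p=a_i$ and $\alpha>\beta_i+a_i$. ◁

**Proof.** Bound (14) follows from (5), (9) and Lemma 1. The choice $\psi(v)=F(v^2)$ gives $\zeta_i\equiv1$ and $R_i=VF$, which proves A.

In B, the bound on $\varphi$ makes (14) diverge. The bound on the dampers gives $R(h)\lesssim h\ln(1/h)$, so $\int_0dh/R=\infty$.

In C, each $R_i$ is comparable to a power of $h$ times a power of $\ln(1/h)$. Thus $R$ is comparable near zero to one of the $R_i$, and $\int_0dh/R$ converges exactly when one damper satisfies (1). Finally,

$$
\psi_i^{-1}(\varphi(x))\asymp x^{p/a_i}\ln^{(\alpha-\beta_i)/a_i}(1/x),
$$

which turns (1) into the stated conditions. □

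## V. Additional Remarks

*Remark 1.* For $\varphi(x)=x^p$ and $\psi_l(v)=\psi_r(v)=v^a$, the FT region is exactly $0<p<a<1$, whatever the robots, gains and feedback options. In that region, (13) becomes

$$
T(E,0)\asymp E^{\frac{1-a}{2}}+E^{\frac{a-p}{a(1+p)}} .
$$

The controllers of [1] lie on the curve $a=2p/(1+p)$, where the two terms balance. By Proposition 4.A, their dampers have the optimal order for their springs. ◁

*Remark 2.* Two non-Lipschitz elements need not give FT convergence. If $p=a<1$, then $R(h)\asymp h$ near zero, and small releases from rest decay only exponentially. ◁

*Remark 3.* If the local damper satisfies (1), the remote damper may have any profile or be absent. The remote controller can therefore be static and use positions alone. ◁

*Remark 4.* The test does not involve the inertias or the gains, although the constants in (9) do. Our results concern the family (4), in which all joints of a robot share their profiles. The lower bounds are not claimed for arbitrary feedback laws. ◁

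## VI. Examples

### A. Nearly Lipschitz Finite-Time Controllers

For $\alpha>0$, let $\sigma_\alpha(x):=x\ln^\alpha(\exp(\alpha)+1/|x|)$, with $\sigma_\alpha(0)=0$. On $(0,\infty)$, the ratio $x\sigma_\alpha'/\sigma_\alpha$ lies in $(0,1)$ and tends to $1$ at both ends. Hence $\sigma_\alpha$ is a profile.

Fix $\eta>0$ and positive gains, apply $\sigma_\alpha$ element-wise, and let $j$ denote the other robot. A state-feedback controller is

$$
\boldsymbol\tau_i=-K_s\sigma_{2+2\eta}(\mathbf q_i-\mathbf q_j)-D_i\sigma_{1+\eta}(\dot{\mathbf q}_i)+\nabla\,{}^s\mathcal U_i .
$$

Its output-feedback counterpart is

$$
\boldsymbol\tau_i=-K_s\sigma_{2+2\eta}(\mathbf q_i-\mathbf q_j)+K_{ci}\sigma_{2+2\eta}(\tilde{\boldsymbol\theta}_i)+\nabla\,{}^s\mathcal U_i,\qquad
\dot{\boldsymbol\theta}_i=-\sigma_{1+\eta}(\tilde{\boldsymbol\theta}_i).
$$

In the latter, $\mathbf d_i=K_{ci}\,\sigma_{2+2\eta}\circ\sigma_{1+\eta}^{-1}$, which has profile $\sigma_{1+\eta}$. In both cases $\zeta_i\to1$. By Proposition 3, both controllers are globally FTS, with $T(E,0)\asymp\ln^{-\eta}(1/E)$ for small $E$.

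A small measurement error $\delta$ changes their spring and damper terms by $O(\delta\ln^{2+2\eta}(1/\delta))$, compared with order $\delta^{p_{\mathcal U}}$ in [1]. These terms are thus locally Hölder continuous of every order below one. Since $\eta$ is arbitrary, the exponents $2$ and $1$ in Proposition 4.B are sharp.

### B. The Non-Oscillation Assumption Cannot Be Dropped

**Proposition 5.** For two unit masses with $n=1$, there is a state-feedback controller (4) that is globally FTS although $\int_0^1dh/R(h)=\infty$. ◁

The idea is to make every slow solution merge with a fast one before it has spent much time creeping.

**Proof.** *Profiles.* Let $v_1:=10^{-3}$ and $v_{j+1}:=v_j^{7/3}$. Define

$$
\lambda(v):=\max_j\min\{v/v_j,\,(v_j/v)^{1/3}\},\qquad \psi(v):=\sqrt v,\qquad \varphi(x):=x^{1/3}\lambda(x^{2/3}).
$$

Then $\lambda\le1$ and $\lambda(v_j)=1$. The function $\varphi$ is continuous and piecewise a power with exponent $1$ or $1/9$, so it is a profile.

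With $x=v^{3/2}$, the second integrand in (1) becomes $\frac32v^{-1/2}\lambda^{-2}\,dv$. The two branches of $\lambda$ on $[v_{j+1},v_j]$ meet at $v_j^{4/3}$, and

$$
\int_{v_{j+1}}^{v_j}\frac{dv}{\sqrt v\,\lambda(v)^2}=\tfrac23\big(1-\sqrt{v_j}\big)+\tfrac67\big(1-\sqrt{v_{j+1}}\big)\asymp1. \tag{15}
$$

Hence $\int_0^1dh/R=\infty$.

*Controller.* Both robots use the odd, continuous, increasing damper given for $v\ge0$ by

$$
d(v):=\sqrt v+\sum_j\sqrt{\max\{0,\min\{v,2v_j\}-v_j\}}\ \asymp\ \sqrt v .
$$

Define $P(v):=d(v)-\frac13|v-v_j|^{1/2}$ on $I_j:=[v_j/2,2v_j]$. Set $P:=\lambda d/2$ outside the intervals $[v_j/4,4v_j]$, and interpolate $P/d$ linearly in the gaps. Then $P\asymp\sqrt v\,\lambda$ everywhere, and $d-P\asymp\sqrt v$ outside the $I_j$. Consequently,

$$
\chi(v):=\int_0^v\frac{2s\,ds}{d(s)-P(s)}\asymp v^{3/2}.
$$

Let $\gamma:=\chi^{-1}$, and take as spring force $\mathcal U'$ the odd extension of $k:=P\circ\gamma$. It has profile $\varphi$. On $(0,\infty)$, $\gamma$ is of class $\mathcal C^1$ and satisfies

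$$
2\gamma\gamma'=d(\gamma)-k\ \ge0. \tag{16}
$$

Moreover, $k$ is locally Lipschitz there. Indeed, near $v_j$ we have $P'=O(|v-v_j|^{-1/2})$, while $\gamma'=O(|v-v_j|^{1/2})$ at $\chi(v)$.

With $\xi_l:=-\dot q_l$ and $\xi_r:=\dot q_r$, the closed loop is

$$
\dot e=-\xi_l-\xi_r,\qquad \dot\xi_i=k(e)-d(\xi_i).
$$

Solutions are unique in forward time while $e>0$, because $k$ is locally Lipschitz and $d$ is increasing. By (16), the curve $\xi_l=\xi_r=\gamma(e)$ is a trajectory. Since $\gamma(e)\asymp e^{2/3}$, it reaches the origin in time $O(e^{1/3})$.

By Proposition 1, it remains to bound the settling time for small initial energies. We follow a solution through three stages of bounded duration, unless it reaches the origin sooner.

*Stage 1.* Let $\Omega:=\{e>0,\ \max_i\xi_i\le\gamma(e)\}$. Outside $\Omega\cup(-\Omega)$ we have $\mathcal U(e)\lesssim\gamma(|e|)^2\le\xi_l^2+\xi_r^2$, so $-\dot{\mathcal H}\gtrsim\mathcal H^{3/4}$. The solution therefore enters $\Omega\cup(-\Omega)$ in bounded time. By symmetry, assume that it enters $\Omega$.

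*Stage 2.* Put $m:=\max_i\xi_i-\gamma(e)$. Where $m>0$, equation (16) gives $\dot m\le2\gamma'(e)m$ almost everywhere. By Gronwall's inequality, $m\le0$ persists while $e>0$. If $e$ reaches zero, then $\xi_i\le0$ and $\dot e\le0$ at that instant, which forces $\xi_l=\xi_r=0$. Thus the solution leaves $\Omega$ only at the origin.

In $\Omega$, $\dot\xi_i>\sqrt{|\xi_i|}$ whenever $\xi_i\le0$. After a bounded time, both $\xi_i$ are nonnegative and remain so. From then on $e$ is nonincreasing.

*Stage 3.* Let $j$ be the least index with $\chi(2v_j)\le e$ at the end of Stage 2. For small energies, $j\ge2$ and $\mathcal H\lesssim\gamma(e)^2\lesssim v_{j-1}^2$. As long as $e\ge\chi(v_j)$, we have $\mathcal H\ge\mathcal U(e)\gtrsim v_j^2$. Since $X(v_j^2)\asymp v_j^{3/2}$, Proposition 1, Lemma 1 and (15) show that $e$ reaches $\chi(v_j)$ within a time bounded independently of $j$.

When $e$ passes $\chi(2v_j)$, we have $\xi_i+\gamma(e)\ge2v_j$ for both robots. While $v_j<\gamma(e)\le2v_j$ and $\xi_i\le v_j$,

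$$
\begin{aligned}
\frac{d}{dt}\big(\xi_i+\gamma(e)\big)&\ge k(e)-d(v_j)-2\gamma\gamma'\\
&=d(\gamma)-d(v_j)-\tfrac23\sqrt{\gamma-v_j}\ \ge\ \tfrac13\sqrt{\gamma-v_j}>0 .
\end{aligned}
$$

Hence $\xi_i+\gamma(e)\ge2v_j$ persists, and

$$
2v_j-\gamma(e)\le\xi_i\le\gamma(e).
$$

At $e=\chi(v_j)$ these bounds coincide, so $\xi_l=\xi_r=v_j$. By forward uniqueness, the solution then follows the curve $\xi_l=\xi_r=\gamma(e)$ to the origin in bounded time. □

## VII. Conclusion

For the P+d family (4), FT convergence follows from two scalar integrability conditions on the spring and one damper. Under **A3**, the integral of $1/R$ decides FT stability and gives the order of the settling time at small energies. Within that class, the dampers of [1] have the optimal order for their springs, while the springs can be softened to $x\ln^{2+2\eta}(1/x)$ and not to $x\ln^2(1/x)$. Proposition 5 is tuned to specific masses. We do not know whether, without **A3**, a controller that fails the test can be FTS for all inertias.
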